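# Alphabet-Size Thresholds in Ancestral Maximum Likelihood with Long Pendant Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ancestral maximum likelihood (AML) fits a phylogenetic tree, its edge lengths and its ancestral sequences in a single optimization. Mossel, Roch and Steel showed that with two states AML can shrink a tree to a star. They asked what happens with $r>2$ states, where the objective acquires a parsimony term. We answer this for the symmetric model on a fixed binary tree with $n$ leaves whose pendant edges are nearly saturated, with correlations proportional to a small parameter $\varepsilon$. The sequence length tends to infinity first. If the maximum-correlation spanning tree of the taxa is unique and has largest degree $m$, then AML collapses to it until $r$ reaches order $\varepsilon^{-3m/(m-1)}$, and no longer. Removing the collapse does not make AML consistent. For $n\ge6$, order $\varepsilon^{-(4n-10)}$ states suffice for consistency, and this exponent is optimal in the worst case: for each $\gamma$ strictly between $6$ and $4n-10$, there is a tree on which AML with $\lceil\varepsilon^{-\gamma}\rceil$ states returns a false split. In the same setting, parsimony needs only order $\varepsilon^{-2}$ states. All constants may depend on the tree and its edge weights.

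## 1 Introduction

Likelihood methods in phylogenetics must deal with the unobserved sequences at the interior vertices of a tree. Ordinary maximum likelihood sums over them. Ancestral maximum likelihood (AML), proposed by Barry and Hartigan [3], maximizes over them. For two states its objective is a sum of edge entropies [1], which makes it a Steiner tree problem [2].

Mossel, Roch and Steel [7] proved that two-state AML is statistically inconsistent. When the leaves are nearly independent, it copies each ancestral sequence from a leaf, and the output can be a star centred at a taxon. Shaw, Dinh and Matsen [11] later found a sizeable region of four-taxon parameters in which the interior edge is estimated to have length zero.

The paper [7] closes with the symmetric model on $r>2$ states. There the objective also contains $\log(r-1)$ times the number of substitutions per site, and its authors suggest that this may change the behaviour of the method. One might expect the new term to cure the inconsistency, since parsimony is consistent on a given tree once there are enough states [12].

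We determine how many states this takes when the pendant edges are long. Shrinkage extends to every $r$ and ends at an explicit threshold. Beyond it lies a range in which AML can return a false split although parsimony is correct. The exponent at which this range ends grows linearly with the number of taxa, and we find it exactly.

The proofs use the minimal isolating sets of [7, 9] and the random cluster description of the model (see [8]). They show that AML selects a spanning tree of the taxa by a criterion that moves, as $r$ grows, from that of Chow and Liu [4] to the one solved by Gomory–Hu cut trees [5, 6].

### 1.1 Problem Statement

**Symmetric model.** The taxa are $[n]=\{0,\dots,n-1\}$, with $n\ge4$. Logarithms are natural.

**Definition 1 (Symmetric Model).** Let $T$ be a binary tree with leaf set $[n]$ and edge parameters $\theta_e\in(0,1)$. Declare each edge $e$ open with probability $\theta_e$, independently. Give each open component an independent uniform state in $\mathbb Z_r$. The vector of leaf states is denoted by $X$.

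Thus $e$ carries a change with probability $(1-1/r)(1-\theta_e)$. The cases $r=2$ and $r=4$ are the CFN and Jukes–Cantor models.

**Definition 2 (Long Pendant Edges).** A *weighting* of $T$ assigns $t_e\in(0,1)$ to each interior edge and $t_e>0$ to each pendant edge. For small $\varepsilon>0$, put $\theta_e=t_e$ on interior edges and $\theta_e=\varepsilon t_e$ on pendant edges.

Let $w_{ij}$ be the product of the $t_e$ along the path from $i$ to $j$. Then
$$\mathbb P[X_i\ne X_j]=(1-1/r)(1-\varepsilon^2w_{ij}).\tag{1}$$

**Ancestral maximum likelihood.** The data are $k$ independent copies of $X$.

**Definition 3 (AML).** Choose a binary tree $S$ on $[n]$, sequences at its interior vertices, and probabilities $q_e\in[0,1-1/r]$, so as to maximize
$$\prod_{e}\Big(\frac{q_e}{r-1}\Big)^{d_e}(1-q_e)^{k-d_e},$$
where $d_e$ counts the sites that change along $e$. The output is $S$ with all edges having $q_e=0$ contracted.

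The unique best choice of $q_e$ is $\min(d_e/k,\,1-1/r)$. Hence AML minimizes $\sum_e\varphi(d_e/k)$, where
$$\varphi(p)=\begin{cases}h(p)+p\log(r-1),&p\le1-1/r,\\ \log r,&p\ge 1-1/r,\end{cases}$$
and $h$ is the binary entropy function.

We say that AML *returns* a tree with some property if, almost surely, every optimal output has that property for all large $k$. Here $\varepsilon$ and $r$ are held fixed while $k\to\infty$.

### 1.2 Main Results

A *spanning tree* is a tree whose vertex set is exactly $[n]$. The positive constants $\kappa,K,\varepsilon_0$ below depend only on $T$ and its weighting.

**Theorem 1 (Shrinkage Threshold).** *Suppose that the spanning tree $D^*$ of maximum total $w$-weight is unique, and let $m$ be its largest degree. There are $\kappa,K,\varepsilon_0$ such that the following hold for $\varepsilon<\varepsilon_0$.*

*(a) If $2\le r\le\kappa\,\varepsilon^{-3m/(m-1)}$, then AML returns $D^*$.*

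*(b) If $r\ge K\varepsilon^{-3m/(m-1)}$, then AML returns a tree with a vertex that is not a taxon.*

If the pendant weight at $0$ is large, then $D^*$ is the star centred at $0$. So the star of [7] occurs on every binary tree and for every $r$.

**Theorem 2 (Consistency).** *For every weighted binary tree $T$ there are $K,\varepsilon_0$ such that AML returns $T$ whenever $\varepsilon<\varepsilon_0$ and*
$$r\ge K\varepsilon^{-\max(8,\,4n-10)}.$$

The *diameter* of $T$ is the number of edges on a longest path.

**Theorem 3 (Lower Bound).** *Let $T$ be a binary tree of diameter $\Delta\ge5$, and let $6<\gamma<4\Delta-6$. There is a weighting of $T$ such that, for all small $\varepsilon$ and $r=\lceil\varepsilon^{-\gamma}\rceil$, AML returns a tree containing a split incompatible with $T$.*

A caterpillar has $\Delta=n-1$, so $4\Delta-6=4n-10$. The exponent in Theorem 2 is therefore optimal for every $n\ge6$. In particular, no fixed power of $1/\varepsilon$ suffices for all trees. For parsimony the exponent $2$ always suffices (Proposition 3).

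All three theorems rest on the following description of the optimum. For a spanning tree $D$ with graph distance $d_D$, and $1\le R\le\infty$, put
$$\Gamma_R(D)=\sum_{i<j}w_{ij}\min\{d_D(i,j),R\}.$$

**Theorem 4 (Limiting Skeleton).** *Fix a weighted binary tree. Let $\varepsilon\to0$ with $\log r/\log(1/\varepsilon)\to\gamma\in(3,\infty]$. For small $\varepsilon$, AML returns a tree that can be contracted to a minimizer of $\Gamma_{(\gamma+2)/4}$.*

### 1.3 Organization

Section 2 sets up the infinite-sequence problem. Section 3 contains the proofs of the theorems, and Section 4 discusses their scope.

## 2 Preliminaries

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the weighted tree. We use standard facts about splits, quartets and convex characters [10], and write
$$L=\log(r-1),\qquad \ell=\log(1/\varepsilon),\qquad \zeta=\varepsilon^2+1/r.$$
The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi'(p)=\max\{0,L+\log\frac{1-p}{p}\}$. Hence
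$$\varphi(p')-\varphi(p)\le\varphi'(p)(p'-p),\qquad \varphi(p+P)-\varphi(p)\le P\big(L+1+\log(1/P)\big).\tag{2}$$

### 2.1 Solution Properties

**Rules.** The *pattern* $\Pi$ of $X$ is the partition of $[n]$ into blocks of equal state. Every partition with at most $r$ blocks has positive probability. A set $C$ of edges of $S$ *separates* a pattern if no component of $S-C$ contains taxa from two different blocks. Edges in $C$ are called *cut*. Taxa in the same component are called *joined*.

The changes of any ancestral assignment separate the pattern. Conversely, let $C$ be an inclusion-minimal separating set. Then every component contains a taxon, and adjacent components belong to different blocks. Giving each component the state of its taxa produces changes exactly on $C$.

**Definition 4 (Rule).** A *rule* on $S$ assigns a separating set $C(\pi)$ to each pattern $\pi$. Its cost is
$$\mathcal H(S,C)=\sum_e\varphi(p_e),\qquad p_e=\mathbb P[e\in C(\Pi)].$$
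We call $(S,C)$ *optimal* if it has least cost over all binary trees and rules, and every $C(\pi)$ is inclusion-minimal.

Since $\varphi$ is nondecreasing, requiring minimal sets does not change the least cost.

**Proposition 1 (Limit Problem).** *Almost surely, for all large $k$, every AML output is obtained from an optimal $(S,C)$ by contracting the edges with $p_e=0$.*

**Proof:** We follow [7]. Take a sample optimum and keep $S$ and $q$ fixed. A change on $e$ multiplies the likelihood of a site by $q_e/((r-1)(1-q_e))\le1$. We may therefore choose the ancestors again, without losing optimality, so that the changes at each site form a minimal separating set depending only on its pattern. By uniqueness of the best $q_e$, we have $q_e=0$ exactly when this rule never cuts $e$ in the sample. There are finitely many rules, their empirical costs converge almost surely, and every pattern eventually occurs. ∎

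### 2.2 Random Cluster Estimates

From here on, except in Proposition 7, we assume that $\zeta$ is sufficiently small. In particular $r\ge n$.

The *hull* of a set of taxa in a tree is the smallest subtree containing it. A pattern is *convex* on a tree if its blocks have vertex-disjoint hulls. Let $s(\pi)$ count the taxa in nonsingleton blocks. Let $\pi_0$ be the partition into singletons, and let $[ij]$ be the pattern whose only nonsingleton block is $\{i,j\}$.

**Proposition 2 (Pattern Probabilities).**

*(a) $\mathbb P[\Pi=\pi]=O(\zeta^{s(\pi)/2})$.*

*(b) $\mathbb P[\Pi=[ij]]=\varepsilon^2w_{ij}+O(\varepsilon^3+1/r)$.*

*(c) If $\pi$ is convex on $T$, then $\mathbb P[\Pi=\pi]=\Omega(\varepsilon^{s(\pi)})$.*

*(d) The probability that $\Pi$ is not convex on $T$ is $O(\zeta/r)$.*

**Proof:** Taxa with closed pendant edges receive independent uniform states. If a nonsingleton block has $j$ such taxa, its agreement costs a factor of at most $r^{-j/2}$. Summing over which pendant edges are open gives the bound $(O(\varepsilon)+r^{-1/2})^{s(\pi)}$, which is (a).

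Let $\Pi^\circ$ be the partition into open components. It is convex on $T$, and conditionally on it, $\Pi\ne\Pi^\circ$ has probability $O(1/r)$. The path from $i$ to $j$ is open with probability $\varepsilon^2w_{ij}$, and three or more pendant edges are open with probability $O(\varepsilon^3)$. This gives (b). For (c), open exactly the edges in the hulls of the blocks.

Finally, a nonconvex $\Pi$ differs from $\Pi^\circ$ and has two nonsingleton blocks. The case $\Pi^\circ\ne\pi_0$ contributes $O(\varepsilon^2/r)$, and the case $\Pi^\circ=\pi_0$ contributes $O(r^{-2})$. ∎

Let $\mathrm{par}_S(\pi)$ be the least size of a separating set, and put $\mathrm{Par}(S)=\mathbb E\,\mathrm{par}_S(\Pi)$. This is the expected parsimony score.

**Proposition 3 (Parsimony).** *If $r\ge K\varepsilon^{-2}$ with $K$ large, then $T$ is the unique binary tree minimizing $\mathrm{Par}$.*

**Proof:** We have $\mathrm{par}_S(\pi)\ge|\pi|-1$, with equality exactly when $\pi$ is convex on $S$. If $S\ne T$, some quartet gives a pattern with $s(\pi)=4$ that is convex on $T$ but not on $S$. Hence $\mathrm{Par}(S)-\mathrm{Par}(T)\ge\Omega(\varepsilon^4)-O(\zeta/r)>0$. ∎

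### 2.3 Minimal Isolating Sets

**The skeleton.** For an optimal rule, $C_0=C(\pi_0)$ is a minimal isolating set in the sense of [7, 9]. It has $n-1$ edges, and each component of $S-C_0$ contains exactly one taxon. Write $S_i$ for the component of $i$. Call the edges of $C_0$ *long* and all other edges *short*.

Contracting the short edges gives a spanning tree $D$, the *skeleton*. We identify its edges with the long edges. If $i$ is a leaf of $D$, then $S_i$ is a single vertex. Otherwise the pendant edge of $i$ is short.

Every spanning tree $D$ arises from some pair $(S,C_0)$: move each interior taxon onto a new pendant edge and refine to a binary tree. Call $D$ *compatible* if all its splits are splits of $T$. In that case we may take $S=T$, with $C_0$ the edges inducing those splits.

Put $z_e=\mathbb P[e\in C(\Pi)\mathbin{\triangle}C_0]$. Then $p_e=z_e$ on short edges and $p_e=1-z_e$ on long edges. Also $z_e\le\mathbb P[\Pi\ne\pi_0]=O(\zeta)$.

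**Joined blocks.** Let $\rho(\pi)$ be the partition of the taxa into components of $S-C(\pi)$. It refines $\pi$. Let $N_i(\pi)$ be the number of edges of $S_i$ in $C(\pi)$.

**Proposition 4 (Optimal Cuts).** *Let $(S,C)$ be optimal and let $\pi$ be a pattern.*

*(a) A long edge is uncut if and only if it lies in the $D$-hull of a block of $\rho(\pi)$.*

*(b) $N_i(\pi)$ is the number of blocks of $\rho(\pi)$ that omit $i$ but have $i$ in their $D$-hull.*

**Proof:** Suppose that a long edge $e$ is uncut and that, within its component, one side $U$ of $e$ contains no taxon. The endpoint of $e$ in $U$ lies in some $S_i$. The path from this endpoint to $i$ leaves $U$ through a short cut edge $f$. Replacing $f$ by $e$ in $C(\pi)$ preserves separation. By (2), the cost changes by at most
$$\mathbb P[\Pi=\pi]\,\big(\varphi'(p_e)-\varphi'(p_f)\big),$$
which is negative since $p_f<1/2<p_e$. So every uncut long edge has taxa of its own component on both sides. This proves one direction of (a), and the other is immediate.

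Exactly $N_i+1$ components meet $S_i$. A component that meets $S_i$ and omits $i$ contains a long edge incident with $S_i$. By the preceding paragraph, its block has $i$ in its $D$-hull. Conversely, the component of any such block meets $S_i$. ∎

## 3 Proofs

The argument has five parts.

1. [Reduction to Spanning Trees] The skeleton nearly minimizes $\Gamma_R$. This gives Theorem 4.
2. [Shrinkage] We find when cutting a short edge first pays. This gives Theorem 1.
3. [Cut Trees] For $R\ge n-2$ and $R>2$, the minimizers of $\Gamma_R$ are compatible.
4. [Resolution] With enough states, a compatible skeleton is resolved into $T$. This gives Theorem 2.
5. [A False Split] For $2<R<n-2$ and $n\ge6$, the minimizer can be incompatible. This gives Theorem 3.

### 3.1 Reduction to Spanning Trees

**Proposition 5 (Skeleton).** *Let $r\ge\varepsilon^{-3}$ and $R=\frac{L}{4\ell}+\frac12$. The skeleton $D$ of an optimal rule satisfies*
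$$\Gamma_R(D)\le\min_{D'}\Gamma_R(D')+O(1/\ell).$$

**Proof:** Fix any pair $(S,C_0)$, with skeleton $D$. For $z=O(\varepsilon^2)$ we have $h(z)=2\ell z+O(\varepsilon^2)$, because
$$z\log(1/z)\le h(z)\le 2\ell z-\log(1-\varepsilon^2).$$
Also $\varphi(p)=h(p)+Lp+O(1/r)$ on $[0,1]$. So every rule with $C(\pi_0)=C_0$ satisfies
$$\mathcal H(S,C)=\mathbb E\big[L\,|C(\Pi)|+2\ell\,|C(\Pi)\mathbin{\triangle}C_0|\big]+O(\varepsilon^2).\tag{3}$$

We minimize the bracket pattern by pattern. Consider $[ij]$, and let $d=d_D(i,j)$. If $i$ and $j$ are not joined, the least value is $(n-1)L$, attained by $C_0$.

If they are joined, at least $d$ long edges are uncut. At least $n-2$ edges must be cut, so at least $d-1$ short edges are cut. The value is therefore at least
$$(n-2)L+(4d-2)\ell.\tag{4}$$
This is attained by uncutting the $d$ long edges on the path and cutting the pendant edges of the $d-1$ intermediate taxa. Since $\mathrm{par}_S([ij])=n-2$, the minimum for this pattern is
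$$L\,\mathrm{par}_S([ij])+\ell\,(4\min\{d,R\}-2).$$

The patterns with $s(\pi)\ge3$ have total probability $O(\varepsilon^3)$, and their minima are $L\,\mathrm{par}_S(\pi)+O(\ell)$. By Proposition 2(b), the least cost for the pair $(S,C_0)$ is
$$L\,\mathrm{Par}(S)+\varepsilon^2\ell\Big(4\Gamma_R(D)-2\sum_{i<j}w_{ij}\Big)+O(\varepsilon^2).\tag{5}$$

Suppose $R\le n-1$. Then $L=O(\ell)$. Patterns with $s(\pi)\le3$ are convex on every tree, so the first term of (5) varies with $S$ by only $O(\varepsilon^4\ell)$. The claim follows.

Suppose $R>n-1$. Proposition 10 below, which is purely combinatorial, shows that a minimizer of $\Gamma_R$ is compatible. It can be realized on $T$, which also minimizes $\mathrm{Par}$. The claim again follows from (5). ∎

**Proof of Theorem 4:** There are finitely many spanning trees, and $\Gamma_R$ is continuous in $R\in[1,\infty]$. So the skeleton minimizes $\Gamma_{(\gamma+2)/4}$ for small $\varepsilon$. Long edges have $p_e>0$ and therefore appear in the output. ∎

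Compactness gives a uniform version. If $R$ stays in a fixed closed interval $I\subseteq[1,\infty]$ and $\varepsilon$ is small, then the skeleton minimizes $\Gamma_{R'}$ for some $R'\in I$.

**Proposition 6 (Nearby Pairs).** *Let $r\ge K\varepsilon^{-6}$ with $K$ large, and let $(S,C)$ be optimal. If $d_D(i,j)\le2$, then $C([ij])$ joins $i$ and $j$. Moreover, $z_e=\Omega(\varepsilon^2)$ for every long edge and every pendant edge.*

**Proof:** If the pair is not joined, then by (3) and (4) joining it saves at least $\Omega(\varepsilon^2)(L-6\ell)-O(\varepsilon^2)>0$. Pairs at distance one now give the bound for long edges.

Suppose the pendant edge of $i$ is short, and let $v$ be its other endpoint. Each of the two other directions at $v$ leads to a $D$-neighbour of $i$. Joining these two neighbours in their pair pattern forces the pendant edge of $i$ to be cut. ∎

### 3.2 The Shrinkage Threshold

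If the output of an optimal rule is a spanning tree $D$, its cost is $\sum_{ij\in D}\varphi(\mathbb P[X_i\ne X_j])$. By (1), each term is a strictly decreasing function of $w_{ij}$. Optimal spanning trees depend only on the order of the weights, so $D=D^*$. It remains to decide when the output is a spanning tree.

For bounded $r$, the entropy argument of [7] extends as follows.

**Proposition 7 (Fixed Alphabet).** *For each $r\ge2$ and all sufficiently small $\varepsilon$, the output of every optimal rule is a spanning tree.*

**Proof:** As $\varepsilon\to0$, the law of $X$ tends to the uniform law. There are finitely many rules, so it suffices to treat those optimal for uniform $X$. Every spanning tree then costs $(n-1)\log r$.

Let $Y_e\in\mathbb Z_r$ be the difference of the states assigned to the ends of $e$. Since $X_0$ and the $Y_e$ determine $X$, subadditivity of entropy and Fano's inequality give
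$$n\log r\le H(X_0)+\sum_eH(Y_e)\le\log r+\sum_e\varphi(p_e).$$
At an optimum both inequalities are equalities. So the $Y_e$ are independent, and each is a mixture of the point mass at $0$ and the uniform law.

A sum of such variables is uniform only if one of them is uniform. Hence the edges with uniform $Y_e$ separate every pair of taxa. There are at least $n-1$ of them, each of cost $\log r$. So there are exactly $n-1$, and no other edge is ever cut. ∎

**Proposition 8 (Large Alphabet).** *There are $r_0$ and $\kappa\in(0,1)$ such that the following holds for small $\varepsilon$. If the skeleton of an optimal rule has largest degree $m'$, and $r_0\le r\le\kappa\varepsilon^{-3m'/(m'-1)}$, then the rule never cuts a short edge.*

**Proof:** Write $P_\pi=\mathbb P[\Pi=\pi]$ and $N=\sum_iN_i$. Let $G=\{\pi:N(\pi)\ge1\}$, and suppose that $g=\sum_{\pi\in G}P_\pi$ is positive.

Compare $C$ with the rule $C'$ that cuts no short edge and cuts the long edge $ij$ exactly when $X_i\ne X_j$. Short edges have $z_e\le g$, so their total cost under $C$ is at least
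$$\mathbb E[N]\,\big(L+\log(1/g)\big).$$
Long edges have $p_e=1-O(\zeta)$, so their slopes $\varphi'(p_e)$ are at most some $J=\log(rζ)+O(1)$.

Every edge of $C'(\pi)\setminus C(\pi)$ has an endpoint $i$ with $N_i(\pi)\ge1$. So there are at most $m'N(\pi)$ such edges, and none if $\pi\notin G$. By Proposition 4, they form a forest in $D$ whose vertices either lie in nonsingleton blocks or have $N_i\ge1$. For $\pi\in G$ their number is therefore also at most $s(\pi)+N(\pi)-1\le s(\pi)N(\pi)$. With $M_\pi=\min\{m',s(\pi)\}\ge2$, we obtain
$$\mathcal H(S,C)-\mathcal H(S,C')\ge\sum_{\pi\in G}P_\pi N(\pi)\big(L+\log(1/g)-M_\pi J\big).\tag{6}$$

For $M=M_\pi$, Proposition 2(a) and the bounds on $r$ give
$$P_\pi e^{MJ-L}=O\big(r^{M-1}\zeta^{3M/2}\big)=O\big(r^{M-1}\varepsilon^{3M}+1/r\big)=O(\kappa+1/r_0).$$
Given any constant $A$, we can choose $\kappa$ and $r_0$ so that this is at most $e^{-A}$. Since $1\le N\le n$ on $G$, the right side of (6) is then at least
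$$\sum_{\pi\in G}P_\pi N(\pi)\big(A-\log(g/P_\pi)\big)\ge g\,(A-n\log|G|).$$
The size of $G$ is bounded in terms of $n$. For large $A$ this contradicts optimality. ∎

**Proof of Theorem 1:** (a) Proposition 7 covers $r<r_0$. If $r_0\le r<\varepsilon^{-3}$, then for small $\varepsilon$ Proposition 8 applies to every possible $m'$.

In the remaining range, $R\in[9/8,2]$. For such $R$,
$$\Gamma_R(D)=R\sum_{i<j}w_{ij}-(R-1)\sum_{ij\in D}w_{ij}.$$
By Proposition 5 the skeleton is $D^*$, and Proposition 8 applies with $m'=m$.

(b) Suppose that an optimal output is a spanning tree, and hence equals $D^*$. Take a vertex $i$ of degree $m$. Let $\pi$ be the pattern whose only nonsingleton block consists of the neighbours of $i$. Its probability is $P=\Omega(\varepsilon^m)$.

In $C(\pi)$, replace the $m$ long edges at $i$ by the pendant edge of $i$. The new set still separates $\pi$. By (1), each long edge has slope at least $L-2\ell-O(1)$. By (2), the cost changes by at most
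$$P\big(L+m\ell-m(L-2\ell)+O(1)\big)=P\big(3m\ell-(m-1)L+O(1)\big).$$
This is negative for large $K$, a contradiction. ∎

### 3.3 Cut Trees are Compatible

Let $w'$ be any nonnegative weights on pairs of taxa. For disjoint sets $A,B$, write $w'(A,B)$ for the total weight between them.

A spanning tree is a *cut tree* if each of its edges $ij$ induces a split of least weight among all splits separating $i$ from $j$. Gomory and Hu [5] proved that a cut tree always exists. Hu [6] proved that cut trees minimize $\sum w'_{ij}d_D(i,j)$. We need the converse, and include the short argument.

**Proposition 9 (Cut Trees).** *Every spanning tree minimizing $\sum_{i<j}w'_{ij}d_D(i,j)$ is a cut tree.*

**Proof:** Let $W_e$ be the weight of the split induced by $e\in D$. The objective equals
$$\sum_eW_e=\int_0^\infty\#\{e:W_e\ge\tau\}\,d\tau.$$
Call two taxa $\tau$-equivalent if no split of weight below $\tau$ separates them, and let $\nu(\tau)$ be the number of classes. Deleting the edges with $W_e<\tau$ leaves components that are unions of classes. So the integrand is at least $n-\nu(\tau)$, with equality exactly when every edge with $W_e\ge\tau$ has $\tau$-equivalent ends.

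A cut tree has equality for all $\tau$. Hence every minimizer has equality for almost all $\tau$. Letting $\tau$ increase to $W_e$ shows that $e$ induces a minimum split between its ends. ∎

**Proposition 10 (Compatibility).** *If $R\ge n-2$ and $R>2$, then every minimizer $D$ of $\Gamma_R$ is compatible.*

**Proof:** We may assume $R\le n-1$. We first show that $D$ is a cut tree for suitable weights $w'$.

If $D$ is not a path, then $\Gamma_\infty(D)=\Gamma_R(D)$, while $\Gamma_R\le\Gamma_\infty$ everywhere. So $D$ minimizes $\Gamma_\infty$, and we take $w'=w$.

If $D$ is a path $v_1,\dots,v_n$, put $\lambda=R-(n-2)$. Obtain $w'$ from $w$ by multiplying the single weight $w_{v_1v_n}$ by $\lambda$. For integers $d\le n-1$,
$$\min\{d,R\}\le\lambda d+(1-\lambda)(n-2),$$
with equality at $d=n-1$. So the linear objective for $w'$, plus a constant, bounds $\Gamma_R$ from above and equals it at $D$. Proposition 9 therefore applies in both cases.

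Next, let $U|V$ be the split of an interior edge $f$ of $T$. Give taxon $i$ the *mass* $\mu_i$ equal to $\sqrt{t_f}$ times the product of the weights from $i$ to the nearer end of $f$. Then
$$w_{ij}=\mu_i\mu_j\ \text{ across }U|V,\qquad w_{ij}>\mu_i\mu_j\ \text{ within a side.}\tag{7}$$

Let $ij$ be an edge of $D$ with split $A|B$, where $i\in A$. Let $A^\circ$ be the part of $A$ on the same side of $U|V$ as $i$, and let $A'=A\setminus A^\circ$. Define $B^\circ$ and $B'$ from $j$ in the same way. Moving $A'$ or $B'$ across the split cannot lower its weight. Thus
$$w'(A',B)\le\mu(A')\mu(A^\circ),\qquad w'(B',A)\le\mu(B')\mu(B^\circ).\tag{8}$$

*Case 1: $D$ is not a path.* Suppose $A|B$ is not a split of $T$. Since $T$ is binary, we can choose $U|V$ so that $A'$ and $B'$ are both nonempty. Then (7) and (8) give
$$\mu(B)\le\mu(A^\circ)<\mu(A)\le\mu(B^\circ)<\mu(B),$$
a contradiction.

*Case 2: $D$ is a path.* Fix any interior split $U|V$ of $T$.

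Suppose first that $v_1,v_n\in U$. Let $v_a$ and $v_b$ be the first and last vertices of the path in $V$, so that $1<a<b<n$. Applying (8) to the edges $v_av_{a+1}$ and $v_{b-1}v_b$ gives
$$\mu_{v_a}\ge\sum_{a<l<n}\mu_{v_l}\ge\mu_{v_b}\ge\sum_{1<l<b}\mu_{v_l}\ge\mu_{v_a}.$$
If $n\ge5$, one of the sums has more than one term. If $n=4$, then $\lambda>0$ and the first inequality is strict. Either way we have a contradiction.

So $v_1$ and $v_n$ lie on opposite sides. Suppose the path changes sides at least three times, and let $ij$ be a change other than the first and last. Then $A'$ and $B'$ are nonempty. The modified pair $(v_1,v_n)$ lies in $A^\circ\times B^\circ$ or in $A'\times B'$. Also $A'$ and $B^\circ$ lie on the same side of $U|V$. Hence
$$w'(A',B)\ge w(A',B^\circ)>\mu(A')\mu(B^\circ),$$
and (8) gives $\mu(B^\circ)<\mu(A^\circ)$. By symmetry $\mu(A^\circ)<\mu(B^\circ)$, a contradiction.

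The path therefore changes sides exactly once. So all $n-3$ interior splits of $T$ are splits of $D$. The path has only $n-3$ nontrivial splits, so it is compatible. ∎

### 3.4 A Compatible Skeleton is Resolved Correctly

**Proposition 11 (Resolution).** *Let $r\ge K\varepsilon^{-8}$ with $K$ large. If $(S,C)$ is optimal and its skeleton $D$ is compatible, then $S=T$.*

**Proof:** Suppose $S\ne T$. Realize $D$ on $T$, with components $T_i$. We transfer the rule to $T$ at a small loss, and then improve it by a larger amount.

**Claim 1 (Transfer).** *There is a rule $C'$ on $T$ with $\mathcal H(T,C')\le\mathcal H(S,C)+O(\varepsilon^4)$.*

For an interior vertex $i$ of $D$, let $E_i$ be the event that $N_i(\Pi)\ge1$ and $\{i\}$ is a block of $\rho(\Pi)$. Put
$$\alpha_i=\mathbb P[E_i],\qquad \beta_i=\mathbb E[N_i-\mathbf 1_{E_i}].$$
By Proposition 4(b), $N_i>\mathbf 1_{E_i}$ requires two nonsingleton blocks in $\rho(\Pi)$. Then $s(\Pi)\ge4$, so $\beta_i=O(\varepsilon^4)$.

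The numbers $z_e$, for $e\in S_i$, sum to $\alpha_i+\beta_i$. The pendant edge of $i$ is cut only on $E_i$. By Proposition 6, its value lies between $\beta_i$ and $\alpha_i$. Hence all these numbers are at most $\alpha_i$, and they are majorized by $(\alpha_i,\beta_i,0,\dots)$. Concavity gives
$$\sum_{e\in S_i}\varphi(z_e)\ge\varphi(\alpha_i)+\varphi(\beta_i).\tag{9}$$

We now define $C'$. If $\pi$ is not convex on $T$, cut exactly the long edges.

If $\pi$ is convex on $T$, take the union of the $T$-hulls of the blocks of $\rho(\pi)$, and call its components *pieces*. By convexity, each piece contains taxa from only one block of $\pi$. By Proposition 4, the long edges in pieces are exactly those left uncut by $C(\pi)$, and at most $N_i(\pi)+1$ pieces meet $T_i$.

Let $C'(\pi)$ cut the same long edges as $C(\pi)$. In each $T_i$, cut a smallest set of edges outside the pieces that separates the pieces meeting $T_i$. This takes at most $N_i(\pi)$ edges. On $E_i$, choose the pendant edge of $i$ as one of them. Each resulting component contains one piece, so $C'(\pi)$ separates $\pi$.

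Under $C'$, the pendant edge of $i$ is cut with probability at most $\alpha_i$. The probabilities for the other edges of $T_i$ sum to at most $\beta_i$. Spreading this total over boundedly many edges costs at most $\varphi(\beta_i)+O(\beta_i)$. By (9), the loss on short edges is $O(\varepsilon^4)$. By Proposition 2(d), the loss on long edges is $O(L\zeta/r)=O(\varepsilon^4)$. This proves the claim.

**Claim 2 (Improvement).** *The cost of $C'$ can be lowered by $\Omega(\varepsilon^4)(L-8\ell-O(1))$.*

A binary tree with skeleton $D$ is determined by its restrictions to the sets consisting of a taxon and its $D$-neighbours. Indeed, the restriction at $i$ describes $S_i$ together with its incident long edges. So for some $i$ this set contains a quartet $ab|a'b'$ displayed by $T$ and not by $S$.

Let $\pi$ be the pattern with nonsingleton blocks $\{a,b\}$ and $\{a',b'\}$. Its probability is $P=\Omega(\varepsilon^4)$. The two paths intersect in $S$. So $C(\pi)$ joins at most one of the pairs, and the same holds for $C'(\pi)$.

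In $T$ the two paths are disjoint, and both meet $T_i$. We can join one more pair by uncutting two edges and cutting one.

- Suppose some unjoined pair omits $i$. Uncut its two long edges. If the other pair is joined, cut an edge between the two paths. If it is not, cut the pendant edge of $i$.
- Otherwise the unjoined pair contains $i$, and the other pair is joined. Uncut the pendant edge of $i$ and the long edge of the unjoined pair. Cut an edge between the two paths.

By Proposition 6 and the construction of $C'$, each long edge is uncut under $C'$ with probability $\Omega(\varepsilon^2)$. Its slope is therefore at least $L-2\ell-O(1)$. The same bound holds for a short edge, whose slope exceeds $L$. By (2), the saving is at least
$$2P\big(L-2\ell-O(1)\big)-P\big(L+4\ell+O(1)\big)=P\big(L-8\ell-O(1)\big).$$
This proves the claim.

Since $L-8\ell\ge\log(K/2)$, the two claims contradict optimality when $K$ is large. ∎

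**Proof of Theorem 2:** The assumption on $r$ gives $R\ge\max\{5/2,n-2\}$. By Propositions 5 and 10, every optimal rule has a compatible skeleton when $\varepsilon$ is small. By Proposition 11, its tree is $T$.

Long edges and pendant edges have $p_e>0$, by Proposition 6. Suppose an interior edge had $p_e=0$. A nearest-neighbour interchange across it would give an optimal rule on a different binary tree, which is impossible. So no edge is contracted. ∎

### 3.5 A False Split

The example has three heavy taxa and two light branches, namely a single taxon and a chain. The two light branches have proportional correlations with the heavy taxa. They nevertheless attach at different places, because the truncation at $R$ affects the far end of the chain.

**Proposition 12 (Incompatible Minimizer).** *Let $n\ge6$ and $2<R<n-2$. There is a weighted $n$-leaf caterpillar for which $\Gamma_R$ has a unique minimizer, and this minimizer is not compatible.*

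**Proof:** Put $q=n-4$, and name the taxa $a,b,c,x,y_1,\dots,y_q$. Let
$$\delta_l=\min\{l+1,R\}-\min\{l,R\},\qquad u_l=(8n)^{-l}.$$

We have $\delta_1=1$. We claim that $\delta_{l+1}\le\delta_2\delta_l$ for all $l\le q$, with strict inequality for some $l$. For $R\ge3$, this holds because $\delta_2=1$, the sequence is nonincreasing, and $\delta_{q+1}<1$. For $R<3$, it holds because $\delta_2>0=\delta_3$ and $q\ge2$. So we can choose $\sigma\in(0,1)$ with
$$\frac{\sum_{l=1}^qu_l\delta_{l+1}}{\sum_{l=1}^qu_l\delta_l}<\sigma<\delta_2.\tag{10}$$

**The tree.** Begin with a vertex $o$ of degree four. Two of its branches are the leaves $a$ and $x$. The third is the cherry $\{b,c\}$, attached by an edge of weight $\eta$. The fourth is a path $o,o_1,\dots,o_{q-1}$, with $y_l$ attached at $o_l$ for $l<q$, and $y_q$ attached at $o_{q-1}$. Let $\eta_l$ be the product of the weights from $o$ to $o_l$.

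Define the mass of a taxon as the product of the weights on its path to $o$. Choose the pendant weights to give masses
$$\mu_a=2+\sigma,\quad\mu_b=2,\quad\mu_c=1,\quad\mu_x=\xi,\quad\mu_{y_l}=\xi u_l.$$
For taxa in different branches, $w_{ij}=\mu_i\mu_j$. Within branches,
$$w_{bc}=2\eta^{-2},\qquad w_{y_ly_{l'}}=\xi^2\eta_l^{-2}u_lu_{l'}\quad(l<l').$$

Choose $\xi,\eta,\eta_1,\dots,\eta_{q-1}$ in this order, each sufficiently small given the previous ones. There are finitely many spanning trees, so a minimizer of $\Gamma_R$ then minimizes the following groups of terms in lexicographic order.

1. The pairs $y_ly_{l'}$ with $l'>l$, taken successively for $l=q-1,\dots,1$.
2. The pair $bc$.
3. The pairs $ab$ and $ac$.
4. The pairs between $\{a,b,c\}$ and $\{x,y_1,\dots,y_q\}$.

The remaining pairs $xy_l$ have weight of order $\xi^2$ and come last.

**The minimizer.** Group 1 forces each edge $y_ly_{l+1}$, since $u_{l+1}>n\sum_{l'>l+1}u_{l'}$. Group 2 forces $bc$. Group 3 then forces $ab$, since $\mu_b>\mu_c$.

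In group 4, the terms involving $x$ are least only when $x$ is adjacent to one of $a,b,c$. Likewise, the terms involving the chain are least only when $y_1$ is adjacent to one of them. Otherwise, attaching $y_1$ directly to the nearest one saves at least $\xi u_1$, while the rest of the chain contributes at most $6n\xi\sum_{l>1}u_l<\xi u_1$.

Consider a light taxon at distance $l$ from the point where its branch meets the path $a,b,c$. Relative to attachment at $b$, its cost per unit of its own mass is
$$\delta_{l+1}-\sigma\delta_l\quad\text{for attachment at }a,\qquad (2+\sigma)\delta_{l+1}+\delta_l\quad\text{for attachment at }c.$$
By (10), the taxon $x$ strictly prefers $b$, and the chain strictly prefers $a$. Both preferences can be met together. So the unique minimizer $D^\circ$ is the path
$$y_q,\dots,y_1,a,b,c$$
with the extra edge $xb$. Its edge $ab$ separates $\{y_1,a\}$ from $\{x,b\}$.

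**Resolving $o$.** Replace $o$ by an edge that separates $\{x,y_1,\dots,y_q\}$ from $\{a,b,c\}$. The result is a binary caterpillar displaying $y_1x|ab$. If the new edge has weight close enough to $1$, then $D^\circ$ remains the unique minimizer. ∎

**Proof of Theorem 3:** Put $R=(\gamma+2)/4$, so that $2<R<\Delta-1$. Take a longest path in $T$. Select its two ends and one leaf from each side branch. These $\Delta+1$ taxa induce a caterpillar.

Give the interior edges off the path weight $1/2$. Choose the weights on the path and at the selected leaves so that the $w_{ij}$ among the selected taxa are those of Proposition 12, applied with $\Delta+1$ taxa. Give all other pendant edges a small weight $\omega$.

Extending $D^\circ$ to all taxa shows that $\min\Gamma_R\le\Gamma_R(D^\circ)+O(\omega)$. Any minimizer $D$ can be contracted to a spanning tree of the selected taxa, and contraction does not increase distances. For small $\omega$, the contracted tree must therefore be $D^\circ$. So $D$ has an edge separating $\{y_1,a\}$ from $\{x,b\}$, whereas $T$ displays $y_1x|ab$.

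By Theorem 4, such an edge is in the AML output for all small $\varepsilon$. By Proposition 6, its fitted probability lies strictly between $0$ and $1-1/r$. It thus also survives the convention of [7] under which saturated edges are deleted. ∎

## 4 Concluding remarks

The parsimony term does change the behaviour of AML, as [7] suggested it might. With long pendant edges it first ends the collapse, and eventually it yields the true tree. In between it can produce a false split, even though parsimony alone is already consistent.

Our results fix the weighted tree and then take $\varepsilon$ small. The weights in Theorem 3 depend on $\gamma$ and span many scales. That theorem makes no claim about a particular alphabet such as $r=4$, or about growing trees with uniformly bounded edge lengths. We also make no claim that the exponent in Theorem 2 is optimal for four or five taxa.

For caterpillars with at least six leaves, Theorems 2 and 3 match. For other binary trees of diameter $\Delta\ge5$, they place the worst-case exponent between $4\Delta-6$ and $4n-10$. We do not know whether it is always bounded by a constant multiple of the diameter.
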